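# Generic solvability of linearly perturbed pseudomonotone equilibrium problems: the critical exponent in the potential case is three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which small linear perturbations of a strictly feasible pseudomonotone equilibrium problem are solvable when stable pseudomonotonicity is not assumed. The dual cone of the feasible set is supposed to have nonempty interior. Let $f(x,y)=a(x)(\Phi(y)-\Phi(x))$, where $\Phi$ is convex and lower semicontinuous and $a$ is norm continuous and lies between two positive constants. In $\ell_p$ and $L_p$ the answer changes at $p=3$: the solvable perturbations are residual near $0$ if $1<p<3$, and they can be meagre near $0$ if $3<p<\infty$. If $\Phi(y)-\Phi(x)$ is replaced by a monotone bifunction with the usual convexity and semicontinuity properties, the positive result holds in $\ell_p$ for $1<p<3/2$, and counterexamples exist for $2<p<\infty$. For general continuous pseudomonotone operators there are counterexamples in every infinite-dimensional reflexive space. The remaining exponents, including $p=3$ in the potential case, are left open.

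*Keywords:* Equilibrium problem, strict feasibility, pseudomonotone mapping, Browder–Minty theorem, Baire category.

*2020 MSC:* 49J40, 47H05, 46B20.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space, $K\subset X$ is nonempty, closed and convex, and $f:K\times K\to\mathbb R$. Given $\xi\in X^*$, we look for $x\in K$ such that

$$f(x,y)\ge\langle\xi,y-x\rangle,\quad\forall y\in K. \tag{1.1}$$

For $\xi=0$ this is the equilibrium problem of [2]. We call $\xi$ a *tilt* and write $\mathcal R(f)$ for the set of tilts for which (1.1) is solvable. If $K=X$ and $f(x,y)=\langle F(x),y-x\rangle$, then $\mathcal R(f)$ is the range of $F$.

Tilts connect solvability with strict feasibility, because a solution of (1.1) with $\xi\in\operatorname{int}K^*$ is a strictly feasible point. Hu and Fang [10] characterized monotone problems with nonempty bounded solution sets by strict feasibility. Pseudomonotonicity, however, is not preserved by tilting. For this reason He and Ng [9], He [8], and Wangkeeree and Preechasilp [16] assume *stable* pseudomonotonicity, which requires the relevant tilted problems to remain pseudomonotone. The recent surjectivity theorems of Brito, Lara and Yuan [3] for $I+cF$ rely instead on compactness or on conditions involving the weak topology.

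This paper studies the size of $\mathcal R(f)$ without such assumptions. Our main class consists of the bifunctions $a(x)m(x,y)$, with $m$ monotone and $a$ a norm continuous factor between two positive constants. They are pseudomonotone, and they include nonlocal problems of Kirchhoff type. For strictly feasible problems with $\operatorname{int}K^*\ne\emptyset$, under the standing assumptions of Section 3, we prove the following.

| $f(x,y)$ | $\mathcal R(f)$ is always residual near $0$ | $\mathcal R(f)$ can be meagre near $0$ |
|---|---|---|
| $a(x)(\Phi(y)-\Phi(x))$ | $\ell_p,\ L_p$ for $1<p<3$ | $\ell_p,\ L_p$ for $3<p<\infty$ |
| $a(x)m(x,y)$ | $\ell_p$ for $1<p<3/2$ | $\ell_p,\ L_p$ for $2<p<\infty$ |
| $\langle F(x),y-x\rangle$, $F$ continuous pseudomonotone | no infinite-dimensional $X$ | every infinite-dimensional $X$ |

The same results hold for ranges of coercive operators. In particular, for $p>3$ there is a surjective convex gradient whose range becomes meagre after multiplication by a continuous scalar function arbitrarily close to $1$.

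The theorems of Asplund [1] and Kenderov [11] give generic norm continuity of the solution map when $a$ is frozen at one value. Here all values must be controlled by the same tilt, and this depends on the asymptotic smoothness of $X^*$. A related interplay between smoothness and the number of parameters appears in the work of Lindenstrauss, Preiss and Tišer [12]. Our main counterexample uses a dense union of holes that has small measure on every ray. Constructions of this kind are due to Preiss and Tišer [14] and to Matoušek and Matoušková [13].

## 2. Preliminaries

We write $K^*=\{\xi\in X^*:\langle\xi,x\rangle\ge0,\ \forall x\in K\}$ and denote the recession cone of $K$ by $K_\infty$. If $\xi\in\operatorname{int}K^*$, there is $\delta>0$ such that

$$\langle\xi,x\rangle\ge\delta\|x\|,\quad\forall x\in K\cup K_\infty. \tag{2.1}$$

Following [10], $f$ is *strictly feasible* if some $x\in K$ satisfies $f(x,x+d)>0$ for all $d\in K_\infty\setminus\{0\}$. It is *monotone* if $f(x,y)+f(y,x)\le0$, and *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. The last two terms apply to an operator $F$ through $\langle F(x),y-x\rangle$.

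An operator is *coercive* if $\langle F(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. We call it *strictly coercive* if, in addition, $F(0)=0$ and this quotient has a positive infimum on $\{\|x\|\ge\rho\}$ for each $\rho>0$. A set is *meagre* if it is a countable union of nowhere dense sets, and *residual* if its complement is meagre. We write $L_p=L_p(0,1)$.

The next property is asymptotic uniform smoothness of $X^*$ of power type $q$; see [12].

**Definition 2.1.** The space $X$ has property $(A_q)$ if, after an equivalent renorming, there is $C$ such that
$$\limsup_n\|\xi+du_n\|\le1+Cd^q$$
whenever $0<d\le1$, the vectors $\xi,u_n$ lie in the unit ball of $X^*$, and $u_n\rightharpoonup0$.

**Example 2.2.** Let $1<p<\infty$ and $q=p/(p-1)$. Then $\ell_p$ has $(A_q)$, and every closed subspace of $L_p$ has $(A_{\min\{q,2\}})$.

*Proof.* In $\ell_q$ we have $\|\xi+du_n\|^q=\|\xi\|^q+d^q\|u_n\|^q+o(1)$. In a quotient of $L_q$, the classical estimate of the modulus of smoothness gives $\|\xi+du_n\|+\|\xi-du_n\|\le2+Cd^{\min\{q,2\}}$ for $\|\xi\|=1$. Since $\liminf\|\xi-du_n\|\ge1$, the required bound holds on the sphere, and by convexity on the ball. □

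We use the following conditions on $m:K\times K\to\mathbb R$.

- $(m_1)$ $m$ is monotone and $m(x,x)=0$.
- $(m_2)$ Each $m(x,\cdot)$ is convex and lower semicontinuous.
- $(m_3)$ $\limsup_{t\downarrow0}m(x+t(w-x),y)\le m(x,y)$ for $x,y,w\in K$.

They hold if $m$ is *potential*, that is, $m(x,y)=\Phi(y)-\Phi(x)$ with $\Phi:K\to\mathbb R$ convex and lower semicontinuous. Put
$$S(z)=\{x\in K:m(x,y)\ge\langle z,y-x\rangle,\ \forall y\in K\}.$$

**Lemma 2.3** ([2]). *Assume $(m_1)$–$(m_3)$. A point $x\in K$ lies in $S(z)$ if and only if $m(y,x)\le\langle z,x-y\rangle$ for all $y\in K$. If $K$ is bounded, then $S(z)\neq\emptyset$.*

Thus $S$ has convex values and a sequentially norm-to-weak closed graph. It is monotone by $(m_1)$.

**Lemma 2.4.**

(i) ([4]) *An everywhere defined, monotone, norm-to-weak upper semicontinuous map $X\rightrightarrows X^*$ with convex weakly compact values is maximal monotone. So is a hemicontinuous monotone map $X\to X^*$. A coercive maximal monotone map is onto.*

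(ii) ([15]) *A $C^1$ Fredholm map of negative index between separable Banach manifolds has meagre image.*

(iii) (Troyanski; see [7]) *$X$ can be renormed so that $X$ and $X^*$ are locally uniformly rotund.*

We also need a weighted inequality of Hardy–Copson type (compare [6]). We prove it for the range of weights used below.

**Lemma 2.5.** *Let $0\le\gamma\le1/3$, $\mu_k>0$ and $w_k\in\mathbb R$ for $1\le k\le N$. Put $r_k=\sum_{l\ge k}\mu_l$ and $\bar w_k=r_k^{-1}\sum_{l\ge k}\mu_lw_l$. Then*
$$\sum_k\mu_kr_k^{-\gamma}w_k\bar w_k\le\frac2{1+\gamma}\sum_k\mu_kr_k^{-\gamma}w_k^2 .$$

*Proof.* It suffices to sum the inequalities
$$\mu_kr_k^{-\gamma}\Big(\frac{2w_k^2}{1+\gamma}-w_k\bar w_k\Big)\ge\tfrac12r_k^{1-\gamma}\bar w_k^2-\tfrac12r_{k+1}^{1-\gamma}\bar w_{k+1}^2 .$$
For $k=N$ the last term is absent, and the inequality follows from $\gamma\le1/3$.

For $k<N$, normalize $r_k=1$ and put $s=r_{k+1}$, $\mu=1-s$, $\Lambda=s^{-1-\gamma}$. Since $s\bar w_{k+1}=\bar w_k-\mu w_k$, the difference of the two sides is
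$$\Big(\frac{2\mu}{1+\gamma}+\frac{\Lambda\mu^2}2\Big)w_k^2-\mu(1+\Lambda)w_k\bar w_k+\frac{\Lambda-1}2\bar w_k^2 .$$
Its discriminant is nonpositive exactly when
$$\chi(s):=\frac4{1+\gamma}(1-s^{1+\gamma})-(1-s)(3+s^{1+\gamma})\ge0 .$$
The derivative $\chi'(s)=3-(5+\gamma)s^\gamma+(2+\gamma)s^{1+\gamma}$ is convex and vanishes at $1$. Hence $\{\chi'\le0\}$ is an interval ending at $1$, and $\chi\ge\min\{\chi(0),\chi(1)\}=0$. □

## 3. Main results

The positive results use the following standing assumptions.

- $(f_1)$ $f(x,y)=a(x)m(x,y)$, where $m$ satisfies $(m_1)$–$(m_3)$ and $a:K\to[\alpha,\beta]\subset(0,\infty)$ is norm continuous.
- $(f_2)$ Either $m$ is potential and $X$ has $(A_q)$ for some $q>3/2$, or $X$ has $(A_q)$ for some $q>3$.

By Example 2.2, the first alternative covers $\ell_p$ and all closed subspaces of $L_p$ for $1<p<3$. The second covers $\ell_p$ for $1<p<3/2$.

**Lemma 3.1.** *Assume $(f_1)$ and $(f_2)$. Let $U$ be a bounded, open, convex neighbourhood of $0$ in $X^*$ such that $S$ has nonempty values on $U$ and $S(U)$ is bounded. Then (1.1) has a nonempty norm compact solution set for a residual set of $\xi\in\alpha U$.*

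*Proof.* **Step 1: reduction.** For $\xi\in\alpha U$ let
$$\Gamma(\xi)=\{(s,x):s\in[\alpha,\beta],\ x\in S(\xi/s)\}.$$
A point $x$ solves (1.1) exactly when $(a(x),x)\in\Gamma(\xi)$. Suppose that $\Gamma(\xi)$ is norm compact. Its sections over $[\alpha,\beta]$ are nonempty and convex, so it is connected. The function $a(x)-s$ is nonnegative at $s=\alpha$ and nonpositive at $s=\beta$. Its zero set is therefore nonempty and compact. So it suffices to prove that $\Gamma(\xi)$ is generically compact.

Let $E_\varepsilon$ consist of those $\xi\in\alpha U$ such that, for every neighbourhood $V\subset\alpha U$ of $\xi$, the set $\bigcup\{S(\xi'/s):\xi'\in V,\ s\in[\alpha,\beta]\}$ has no finite cover by balls of radius $6\varepsilon$. Each $E_\varepsilon$ is relatively closed, and $\Gamma(\xi)$ is compact for $\xi\notin\bigcup_kE_{1/k}$. We shall show that $E_\varepsilon$ has empty interior.

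Let $\xi\in E_\varepsilon$. Choose $\xi_n\to\xi$, $s_n\in[\alpha,\beta]$ and points $x_n\in S(\xi_n/s_n)$ at mutual distances at least $6\varepsilon$. Along a subsequence, $x_n\rightharpoonup x$ and $\|x_n-x\|\ge3\varepsilon$, and unit functionals $w_n$ norming $x_n-x$ converge weakly to some $w$. Putting $u_n=(w_n-w)/2$ and dropping finitely many terms, we obtain

$$\xi_n\to\xi,\quad x_n\in S(\xi_n/s_n),\quad\|u_n\|\le1,\quad u_n\rightharpoonup0,\quad\langle u_n,x_n\rangle\ge\varepsilon. \tag{3.1}$$

Suppose, for a contradiction, that $E_\varepsilon$ contains a closed ball $B$ with centre $\zeta_0$ and radius $\rho$.

**Step 2: the potential case.** Both $\|x\|$ and $\Phi(x)$ are bounded on $S(U)$. Define
$$g(\xi,s)=\sup_{x\in S(U)}\{\langle\xi,x\rangle-s\Phi(x)\},\qquad \tilde g(\xi,\sigma)=\min_{s\in\mathbb R}\{g(\xi,s)+\tfrac12(s-\sigma)^2\}.$$
The Moreau envelope $\tilde g$ is convex, and it is Lipschitz in $\xi$ uniformly in $\sigma$. Let $I$ be a compact interval containing all points within distance $1$ of $[\alpha,\beta]-\Phi(S(U))$. Then $G(\xi)=\int_I\tilde g(\xi,\sigma)\,d\sigma$ is Lipschitz, say with constant $L$.

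Fix $0<d\le\min\{\rho,1/(2\varepsilon)\}$ and $\xi\in B$. Take sequences as in (3.1), with $\sigma_n:=s_n-\Phi(x_n)\to\bar\sigma$. Using $x_n$ in the supremum and $s_n$ in the minimum, respectively, gives
$$\tilde g(\xi_n+du_n,\sigma)\ge\langle\xi_n,x_n\rangle+\varepsilon d-\sigma\Phi(x_n)-\tfrac12\Phi(x_n)^2,$$
$$\tilde g(\xi_n,\sigma)\le\langle\xi_n,x_n\rangle-s_n\Phi(x_n)+\tfrac12(s_n-\sigma)^2 .$$
The right sides differ by $\varepsilon d-\frac12(\sigma-\sigma_n)^2$. Since $\tilde g(\cdot,\sigma)$ is also weakly lower semicontinuous,
$$\liminf_n\tilde g(\xi+du_n,\sigma)\ge\tilde g(\xi,\sigma)+\big(\varepsilon d-\tfrac12(\sigma-\bar\sigma)^2\big)_+ .$$
Fatou's lemma yields $\liminf G(\xi+du_n)\ge G(\xi)+(\varepsilon d)^{3/2}$.

On the other hand, $(A_q)$ gives $\limsup\operatorname{dist}(\xi+du_n,B)\le C\rho^{1-q}d^q$. Hence
$$G(\xi)+(\varepsilon d)^{3/2}\le\sup_BG+LC\rho^{1-q}d^q .$$
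Taking the supremum over $\xi\in B$ and letting $d\downarrow0$ contradicts $q>3/2$.

**Step 3: the general case.** We replace the potential by a Minty-type parametrization. After shrinking $B$, we may assume $B\subset\alpha'U$ for some $\alpha'\in(0,\alpha)$. Consider triples $(\xi,s,x)$ with $\xi\in\alpha'U$, $s\in[\alpha',\beta+1]$ and $x\in S(\xi/s)$. Let $M$ bound both $|\langle\xi,x\rangle|$ and $\|sx\|$ on these triples. Choose $L\ge\max\{1,2M,2M/(\alpha-\alpha')\}$, and call $\sigma=Ls-\langle\xi,x\rangle$ the *level* of the triple.

For two triples, monotonicity of $S$ gives
$$\langle\xi-\xi',sx-s'x'\rangle-(s-s')(\langle\xi,x\rangle-\langle\xi',x'\rangle)=ss'\Big\langle\frac\xi s-\frac{\xi'}{s'},x-x'\Big\rangle\ge0 .$$
Consequently,

$$\langle\xi-\xi',sx-s'x'\rangle\ge L(s-s')^2-(s-s')(\sigma-\sigma')\ge-\tfrac14(\sigma-\sigma')^2. \tag{3.2}$$

Triples with $s\in[\alpha,\beta]$ have levels in $I=[L\alpha-M,L\beta+M]$. For fixed $\xi$, the pairs $(s,\sigma)$ form a compact set with nonempty convex sections, hence a connected set. By the choice of $L$, every level in $I$ therefore occurs. For $\xi\in B$ and $\sigma\in I$, choose a triple of level $\sigma$ and put $y(\xi,\sigma)=sx$.

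Fix $C_1\ge1$ with $CC_1^{-q}<2^{1/q}-1$. If $k\ge1$ and $\|v\|\le C_1k^{1/q}$, then $(A_q)$ gives

$$\limsup_n\|v+u_n\|\le C_1k^{1/q}(1+CC_1^{-q}/k)<C_1(k+1)^{1/q}. \tag{3.3}$$

Let $N$ be large and put $d=\rho C_1^{-1}N^{-1-1/q}$. Choose a $\frac12\sqrt{\alpha\varepsilon d}$-net $\Sigma\subset I$ with $O(d^{-1/2})$ points.

Starting from $\zeta_0$ and $v_0=0$, we construct a polygon. Given $\zeta_k\in B$, take sequences (3.1) at $\zeta_k$ and put
$$v_{k+1}=v_k+u_n,\qquad\zeta_{k+1}=\zeta_k+dv_{k+1}.$$
Here $n$ is so large that
$$\|v_{k+1}\|\le C_1(k+1)^{1/q},\qquad\sum_{\sigma\in\Sigma}|\langle u_n,y(\zeta_k,\sigma)\rangle|\le\frac{\alpha\varepsilon}4,\qquad 2M\|\xi_n-\zeta_k\|\le\frac{\alpha\varepsilon d}{16}.$$
The first requirement is trivial for $k=0$ and can otherwise be met by (3.3). The choice of $d$ keeps $\zeta_0,\dots,\zeta_N$ in $B$.

Put $P_k(\sigma)=\langle v_k,y(\zeta_k-\frac d2v_k,\sigma)\rangle$. Suppose that $y^*\in X$ satisfies $\langle\xi-\zeta_k,y(\xi,\sigma)-y^*\rangle\ge-\delta$ for all $\xi\in B$. Testing at the midpoints $\zeta_k-\frac d2v_k$ and $\zeta_k+\frac d2v_{k+1}$ gives
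$$P_{k+1}(\sigma)-P_k(\sigma)\ge\langle u_n,y^*\rangle-4\delta/d .$$
By (3.2), for every $\sigma$ we may take $y^*=y(\zeta_k,\sigma)$ and $\delta=0$. For a point $\sigma\in\Sigma$ nearest to the level of $(\xi_n,s_n,x_n)$, we may instead take $y^*=s_nx_n$ and $\delta=\alpha\varepsilon d/8$. This gives an increment of at least $\alpha\varepsilon/2$.

Thus $\sum_\sigma P_k(\sigma)$ increases by at least $\alpha\varepsilon/4$ at each step, and
$$\frac{\alpha\varepsilon N}4\le\sum_{\sigma\in\Sigma}P_N(\sigma)\le|\Sigma|\,MC_1N^{1/q}=O\big(N^{\frac12+\frac3{2q}}\big).$$
For $q>3$ this fails when $N$ is large. □

**Theorem 3.2.** *Assume $(f_1)$, $(f_2)$ and $\operatorname{int}K^*\ne\emptyset$. The following statements are equivalent.*

(i) *$f$ is strictly feasible.*

(ii) *Problem (1.1) has a nonempty norm compact solution set for a residual set of tilts in some open ball centred at $0$.*

*Proof.* (ii) ⇒ (i): The residual set contains some $\xi\in\operatorname{int}K^*$. By (2.1), a corresponding solution satisfies $f(x,x+d)\ge\langle\xi,d\rangle>0$ for $d\in K_\infty\setminus\{0\}$.

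(i) ⇒ (ii): Let $x_0$ be strictly feasible. We claim that there are $c,R>0$ such that
$$m(x_0,x)\ge c\|x-x_0\|\quad\text{whenever }x\in K,\ \|x-x_0\|\ge R .$$
Otherwise there are $x_n\in K$ with $r_n=\|x_n-x_0\|\to\infty$, $\limsup m(x_0,x_n)/r_n\le0$ and $(x_n-x_0)/r_n\rightharpoonup d\in K_\infty$. By (2.1), $d\ne0$. By $(m_2)$, $m(x_0,x_0+d)\le0$, a contradiction.

Let $U=\{z:\|z\|<c\}$ and $z\in U$. Any solution $x$ of the problem defining $S(z)$, posed on $K$ or on $K\cap\bar B(x_0,R)$, satisfies $m(x_0,x)\le\langle z,x-x_0\rangle$. Hence $\|x-x_0\|<R$. The truncated problem has a solution by Lemma 2.3, and by convexity this solution belongs to $S(z)$. Lemma 3.1 now applies. □

**Corollary 3.3.** *Let $T:X\to X^*$ be monotone, hemicontinuous and coercive, and let $a:X\to[\alpha,\beta]\subset(0,\infty)$ be continuous. The range of $x\mapsto a(x)T(x)$ is residual in $X^*$ if $X$ has $(A_q)$ for some $q>3$. If $T$ is the gradient of a continuous convex function, $q>3/2$ suffices.*

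*Proof.* Take $K=X$ and $m(x,y)=\langle Tx,y-x\rangle$, or $m(x,y)=\Phi(y)-\Phi(x)$ when $T=\nabla\Phi$. Then $S=T^{-1}$. By Lemma 2.4(i) and coercivity, Lemma 3.1 applies to every open ball $U$ centred at $0$. □

We turn to the counterexamples. Fix $2<p<\infty$ and $q=p/(p-1)\in(1,2)$. Since $(q+1)/2>q-1/2$, we can choose $\gamma$ with

$$0\le\gamma<\frac{q-1}{q+1},\qquad\vartheta:=\frac12+\frac1{1-\gamma}-q>0. \tag{3.4}$$

*If $p>3$, we choose $\gamma=0$.* Put $\kappa=q(1-\gamma)>1$.

Let $(e_n)$ be the unit vector basis, and let $Q_nz$ be $z\in\ell_q$ with its first $n-1$ coordinates replaced by zero. Define
$$g_0(z)=\tfrac1q\|z\|^q,\qquad J=\nabla g_0,\qquad W_n(z)=\tfrac1\kappa\|Q_nz\|^\kappa .$$
The functions $g_0$ and $W_n$ are convex and $C^1$. Hölder's inequality gives $\sum_i|w_i|^{q-2}v_i^2\ge\|w\|^{q-2}\|v\|^2$. Taylor's formula therefore yields

$$D(z,\eta):=g_0(z)-g_0(\eta)-\langle z-\eta,J\eta\rangle\ge\frac{q-1}2\max\{\|z\|,\|\eta\|\}^{q-2}\|z-\eta\|^2. \tag{3.5}$$

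**Lemma 3.4.** *Put $(\mathcal Hz)_k=(Jz)_k\|Q_kz\|^{-q\gamma}$, with value $0$ if $Q_kz=0$. Then $\mathcal H:\ell_q\to\ell_p$ is continuous and $\|\mathcal Hz\|\le C\|z\|^{\kappa-1}$. There is $c\in(0,1]$ such that $\mathcal H-c\nabla W_n$ is monotone for every $n$. In particular, $\mathcal H$ is monotone.*

*Proof.* Write $\mu_k=|z_k|^q$ and $r_k=\|Q_kz\|^q$. Since $p\gamma<1$,
$$\sum_{k\ge n}|(\mathcal Hz)_k|^p=\sum_{k\ge n}\mu_kr_k^{-p\gamma}\le\frac{r_n^{1-p\gamma}}{1-p\gamma}.$$
This gives the norm bound. As each coordinate of $\mathcal H$ is continuous, it also gives continuity.

By density, it suffices to check monotonicity on lines $z+\tau v$ in $\operatorname{span}\{e_1,\dots,e_N\}$, with $N\ge n$, on which none of these $N$ coordinates vanishes identically. Outside finitely many $\tau$ they are all nonzero. At such a point $z$, put $w_k=v_k/z_k$ and $E=\sum_k\mu_kr_k^{-\gamma}w_k^2$. By Lemma 2.5, the derivative of $\langle v,\mathcal Hz\rangle$ along the line is
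$$\sum_k\mu_kr_k^{-\gamma}\big((q-1)w_k^2-q\gamma w_k\bar w_k\big)\ge\Big(q-1-\frac{2q\gamma}{1+\gamma}\Big)E .$$
The derivative of $\langle v,\nabla W_n(z)\rangle$ is
$$(q-1)r_n^{-\gamma}\sum_{k\ge n}\mu_kw_k^2-q\gamma r_n^{1-\gamma}\bar w_n^2\le(q-1)E .$$
Thus we may take $c=1-\frac{2q\gamma}{(q-1)(1+\gamma)}$, which is positive by (3.4). □

**Theorem 3.5.** *Let $X=\ell_p$ or $L_p$ with $2<p<\infty$, and let $0<\varepsilon<1$. There exist a monotone, strictly coercive, surjective operator $T:X\to X^*$, Lipschitz on bounded sets, and a continuous function $a:X\to[1-\varepsilon,1+\varepsilon]$ such that $F(x)=a(x)T(x)$ has meagre range. If $p>3$, then $T$ can be taken to be the gradient of a convex function.*

*Proof.* We first treat $X=\ell_p$. A *ray* means a set $\{tu:t>0\}$ with $u\ne0$.

**Step 1: the holes.** Choose a dense sequence $(\eta_n)_{n\ge2}$ in $\ell_q\setminus\{0\}$ with $Q_n\eta_n=0$. Let $b$ be a positive continuous function on $(0,\infty)$ with $b(t)\le\frac{q-1}4t^{q-1}$. It will be restricted further in Step 2. Put
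$$h_n(z)=b(\|\eta_n\|)z_n-D(z,\eta_n)-cW_n(z),\qquad h=\sup_n(h_n)_+,$$
$$O_n=\{h_n>0\},\qquad O=\bigcup_nO_n .$$
Each $h_n$ is strictly concave and $C^1$. For small $s>0$ we have $\eta_n+se_n\in O_n$, so $O$ is open and dense.

If $h_n(z)\ge0$, then (3.5) and $z_n\le\|z-\eta_n\|$ give $\|z-\eta_n\|\le\frac12\max\{\|z\|,\|\eta_n\|\}$. Hence

$$h_n(z)\ge0\ \Longrightarrow\ \tfrac12\|z\|\le\|\eta_n\|\le2\|z\|,\quad h_n(z)+D(z,\eta_n)+cW_n(z)\le\|z\|^{q-1}z_n. \tag{3.6}$$

Also,

$$\nabla h_n(z)=b(\|\eta_n\|)e_n-Jz+J\eta_n-c\nabla W_n(z). \tag{3.7}$$

It follows that $h$ is Lipschitz on $\{\|z\|\le r\}$ with constant $4r^{q-1}+r^{\kappa-1}$.

**Step 2: the measure of the holes.** Let $\lambda(z)$ be the Lebesgue measure of $\{s\in(0,1]:sz\in O\}$. We claim that $b$ can be chosen so that $\lambda$ is continuous and $\lambda\le\varepsilon/2$.

Fix a unit vector $u$ and $j\in\mathbb Z$. Put $I_n=\{t\in[2^j,2^{j+1}]:tu\in O_n\}$, and let $b_j$ be the maximum of $b$ on $[2^{j-1},2^{j+2}]$. The constants $C_j$ below depend only on $j,q,\gamma$. If $I_n\ne\emptyset$, then $u_n>0$, and (3.5) and (3.6) give
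$$|I_n|\le C_j\sqrt{b_ju_n},\qquad\|Q_nu\|^\kappa\le C_ju_n .$$
Consider those $n$ with $I_n\ne\emptyset$ and $2^{-i-1}<u_n\le2^{-i}$. Applying the second inequality to the least of them shows that their number is at most $C_j2^{i(q-q/\kappa)}$. Their intervals thus have total length at most $C_j\sqrt{b_j}\,2^{-i\vartheta}$. Summing over $i$,
$$\sum_{n\ge N}|I_n|\le C_j\sqrt{b_j}\,\|Q_Nu\|^\vartheta .$$

Choose $b$ so that $C_j\sqrt{b_j}\le\varepsilon2^{j-2}\min\{1,2^j\}$ for every $j$. Define $\lambda_N$ like $\lambda$, using only the holes with $n<N$. Summing over $j$ with $2^j<\|z\|$ gives

$$0\le\lambda(z)-\lambda_N(z)\le\frac\varepsilon2\min\{1,\|z\|\}\Big(\frac{\|Q_Nz\|}{\|z\|}\Big)^\vartheta,\quad z\neq0. \tag{3.8}$$

Each $h_n$ has at most two zeros on a ray, so $\lambda_N$ is continuous by dominated convergence. Since $\|Q_Nw\|\le\|Q_Nz\|+\|w-z\|$, inequality (3.8) proves continuity of $\lambda$ at every $z\ne0$. The case $N=1$ gives the bound $\varepsilon/2$ and continuity at $0$.

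**Step 3: the operator $T$.** Let $h^\circ$ and $\partial h$ denote the Clarke derivative and subdifferential [5]. On a line $z+\tau v$, put
$$G(\tau)=\int_0^\tau\langle v,(J+\mathcal H)(z+tv)\rangle\,dt .$$
By Lemma 3.4 and (3.7), $G(\tau)$ and each $G(\tau)+h_n(z+\tau v)$ are convex. Hence $G(\tau)+h(z+\tau v)$ is convex. Comparing its difference quotients, and varying the base point, we obtain
$$h^\circ(z;v)+\langle v,(J+\mathcal H)z\rangle\le h(z+v)-h(z)+G(1).$$
The right side changes sign when the endpoints $z$ and $z+v$ are exchanged. Thus $J+\mathcal H+\partial h$ is monotone.

Put $R=2J+\mathcal H+\partial h$. Since $0\in\partial h(0)$, for $x\in R(z)$ we have

$$\langle z,x\rangle\ge\|z\|^q,\qquad\|x\|\le C(\|z\|^{\kappa-1}+\|z\|^{q-1}). \tag{3.9}$$

By Lemma 2.4(i), $R$ is onto. Since $R-J$ is monotone, (3.5) and (3.9) show that $T=R^{-1}:\ell_p\to\ell_q$ is single-valued and Lipschitz on bounded sets. It is monotone and onto, and it is strictly coercive by (3.9).

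If $\gamma=0$, then $\mathcal H=J$ and $R$ is the subdifferential of the convex function $3g_0+h$. In that case $T=\nabla(3g_0+h)^*$.

**Step 4: the values of $\partial h$.** By (3.6), near any $z\in O$ the function $h$ is the maximum of finitely many $h_n$. Therefore

$$\partial h(z)\subset\operatorname{conv}\{\nabla h_n(z):h_n(z)=h(z)\},\quad z\in O. \tag{3.10}$$

Call $z\ne0$ *free* if $h_n(z)<0$ for all $n$. Suppose that $z$ is free, $z^i\to z$ and $h_{n_i}(z^i)\ge0$. Then $n_i\to\infty$. By (3.6), $D(z^i,\eta_{n_i})\to0$, so $\eta_{n_i}\to z$ by (3.5). Since $Q_{n_i}z^i\to0$, formula (3.7) gives

$$\|\nabla h_{n_i}(z^i)-b(\|z\|)e_{n_i}\|\to0. \tag{3.11}$$

In particular these gradients tend weakly to zero. Integrating the derivatives of the functions $(h_n)_+$ along short segments near $z$ gives $h^\circ(z;v)\le0$ for every $v$. Hence, with $x(z):=2Jz+\mathcal Hz$,

$$R(z)=\{x(z)\}\quad\text{for free }z. \tag{3.12}$$

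For every $z\notin O$ we have $Tx(z)=z$, because $z$ minimizes $h$.

Call an index $n$ *shallow at* $z$ if $z\in O_n$ and
$$\|\nabla h_n(z)-b(\|z\|)e_n\|<b(\|z\|)/4 .$$
This is an open condition on $z$. The gradients of three shallow indices are linearly independent, by diagonal dominance. A convex combination of at most two such gradients has norm at least $b(\|z\|)/4$. For $k<l<n$, let $M_{kln}$ be the set where $k,l,n$ are shallow and $h_k=h_l=h_n$. It is a $C^1$ submanifold of codimension two.

**Step 5: generic rays.** Call a ray *good* if

1. its intersection with $O$ is dense in it;
2. it misses every $M_{kln}$;
3. each of its points is either free or in $O$.

We show that the union of the good rays is residual. Property 1 holds for the ray through any point of the residual set $\bigcap_{t\in\mathbb Q,\,t>0}tO$. For property 2, the map $(t,z)\mapsto tz$ on $(0,\infty)\times M_{kln}$ is $C^1$ and Fredholm of index $-1$, so Lemma 2.4(ii) applies.

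For property 3, fix $n$ and a nonempty open cone $V\subset\ell_q\setminus\{0\}$. It suffices to find a nonempty open subcone in which every zero of $h_n$ lies in $O$. If $V$ misses $O_n$, it also misses $\overline{O_n}=\{h_n\ge0\}$, and we are done.

Otherwise some ray in $V$ meets $O_n$ in an interval with two nonzero endpoints. Let $z$ be one of them. By concavity, $c_0=\langle z,\nabla h_n(z)\rangle\ne0$. Put $z^\pm=(1\pm s)(z+se_k)$. Letting first $k\to\infty$ along indices with $\eta_k\to z$, and then $s\downarrow0$, we find
$$h_k(z^\pm)=b(\|z\|)s+o(s),\qquad h_n(z^\pm)=\pm c_0s+o(s).$$
Thus, for suitable $s$ and $k$, the segment $[z^-,z^+]$ lies in $V\cap O_k$, and $h_n$ changes sign on it. On its ray, the corresponding endpoint of the interval cut out by $O_n$ lies in $O_k$. The inequalities involved are strict, so the same holds on an open subcone of $V$. Repeating the argument inside this subcone for the other endpoint proves the claim.

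**Step 6: separation.** Let $Y\subset\ell_p$ be the closure of the set of $x$ such that $Tx$ lies in $O$ and on a good ray. We claim that

$$x(z)\notin Y\quad\text{for free }z. \tag{3.13}$$

Otherwise there are $x^i\to x(z)$ such that $z^i=Tx^i$ lies in $O$ and on a good ray. Then $z^i\to z$, and $y^i=x^i-x(z^i)\in\partial h(z^i)$ tends to $0$. By (3.11), for large $i$ all indices active in (3.10) at $z^i$ are shallow. By property 2 there are at most two of them. Hence $\|y^i\|\ge b(\|z^i\|)/4$, a contradiction.

**Step 7: the factor $a$.** Let $\mathcal C$ be the Banach space of bounded continuous functions on $\ell_p$ that vanish on $Y$. We shall take
$$a(x)=1-\lambda(Tx)+\varphi(x),\qquad\varphi\in\mathcal C,\quad\|\varphi\|_\infty<\varepsilon/2 .$$
Consider the closed sets
$$Z_k=\{z\notin O:\ 1/k\le\|z\|\le k,\ \operatorname{dist}(x(z),Y)\ge1/k\}.$$
Choose a dense sequence $(\xi^i)$ of points on good rays. By property 1, the intersection of $Z_k$ with the ray through $\xi^i$ is compact and totally disconnected. So is its homeomorphic image $L_{ik}$ under $x(\cdot)$, and $L_{ik}\cap Y=\emptyset$.

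The set of $\varphi\in\mathcal C$ for which
$$1-\lambda(Tx)+\varphi(x)-\|\xi^i\|/\|Tx\|$$
has no zero on $L_{ik}$ is open. It is also dense. Indeed, a continuous function on $L_{ik}$ can be approximated by locally constant functions without zeros, and the correction extends by Tietze's theorem to an element of $\mathcal C$ of the same norm. By Baire's theorem we can choose $\varphi$ in all these sets, with $\|\varphi\|_\infty<\varepsilon/2$.

**Step 8: the range.** Suppose that $F(x)$ lies on a good ray. Then $z=Tx$ lies on the same ray. If $z\in O$, then $x\in Y$ and $F(x)=(1-\lambda(z))z$. Otherwise $z$ is free, so $x=x(z)$ by (3.12), and $z\in Z_k$ for some $k$ by (3.13). Thus $F(x)$ belongs to one of the countably many sets
$$\{(1-\lambda(z))z:h_n(z)\ge1/k\},\qquad\{a(x(z))z:z\in Z_k\}.$$
These sets are closed, because the scalar factors are continuous and lie in $[1-\varepsilon,1+\varepsilon]$.

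A set of the second kind misses every $\xi^i$. A set of the first kind meets each ray at most once. Indeed, for $\|u\|=1$ the number $(1-\lambda(tu))t$ is the measure of $\{s\in(0,t]:su\notin O\}$, which is constant while $tu\in O_n$. All these sets are therefore nowhere dense. By Step 5, the range of $F$ is meagre.

Finally, $L_p$ is isomorphic to $\ell_p\oplus L_p$. On this sum use the operator $(x,w)\mapsto(Tx,|w|^{p-2}w)$ and the factor $a(x)$. The stated properties are preserved, and the range of the product lies in the meagre set $F(\ell_p)\times L_q$. □

For general pseudomonotone operators, no geometric property of an infinite-dimensional space is sufficient.

**Theorem 3.6.** *On every infinite-dimensional reflexive space $X$ there is a continuous, strictly coercive, pseudomonotone operator $F:X\to X^*$ with meagre range.*

*Proof.* Renorm $X$ as in Lemma 2.4(iii). The unit functional $j(x)$ norming $x\ne0$ is then unique and depends continuously on $x$.

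Take a closed, separable, infinite-dimensional subspace $X_0$ and unit functionals $\xi_n$ separating its points. The formula
$$|x|=\tfrac12\operatorname{dist}(x,X_0)+\sum_{n\ge1}2^{-n-1}|\langle\xi_n,x\rangle|$$
defines a norm with $|\cdot|\le\|\cdot\|$ that is not equivalent to $\|\cdot\|$. The space $Z$ of $|\cdot|$-continuous functionals is an $F_\sigma$ subspace of $X^*$. It is proper by the uniform boundedness principle, and hence meagre.

Let $B_X$ be the closed unit ball. For $0\le s\le1$, put $E_s=\{z\in B_X:|z|\le s\}$, and let $P_sx$ be the point of $E_s$ nearest to $x$.

The map $(s,x)\mapsto P_sx$ is continuous. To see this, let $(s_n,x_n)\to(s,x)$. By rescaling, $P_sx$ is a norm limit of points of $E_{s_n}$. Every weak cluster point of $P_{s_n}x_n$ lies in $E_s$. It follows that $x_n-P_{s_n}x_n\rightharpoonup x-P_sx$ with convergence of norms, and local uniform rotundity gives strong convergence.

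For $1\le\|x\|\le3$, the function $s\mapsto\operatorname{dist}(x,E_s)-1-s$ is continuous and strictly decreasing. It has a unique zero $s(x)\in[0,1]$, which is continuous in $x$. Put $Px=P_{s(x)}x$ and
$$F(x)=(1+2\|Px\|)\,j(x-Px).$$
On the spheres of radii $1$ and $3$ this equals $\|x\|j(x)$. Hence the rules $F(3x)=3F(x)$ and $F(0)=0$ extend $F$ continuously to $X$.

The convex bodies $3^k(E_s+(1+s)B_X)$, for $k\in\mathbb Z$ and $0\le s<1$, are nested, and each lies in the interior of every larger one. Every $x\ne0$ lies on the boundary of exactly one of them, say $C(x)$, and $F(x)$ supports $C(x)$ at $x$. This gives $\langle F(x),x\rangle\ge\|x\|^2/9$, so $F$ is strictly coercive.

If $x\ne0$ and $\langle F(x),y-x\rangle\ge0$, then $y\notin\operatorname{int}C(x)$. Hence $x\in C(y)$ and $\langle F(y),x-y\rangle\le0$. For $x=0$ the same conclusion follows from $\langle F(y),y\rangle\ge0$. Thus $F$ is pseudomonotone.

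Let $1<\|x\|\le3$, so that $s(x)>0$. The functional $F(x)$ attains its maximum over $E_{s(x)}$ at $Px$. If $\|Px\|<1$, then by convexity this is also its maximum over $\{z:|z|\le s(x)\}$, so $F(x)\in Z$. Otherwise $\|F(x)\|=3$. The range is therefore contained in the meagre set
$$Z\cup\bigcup_{k\in\mathbb Z}\{\xi:\|\xi\|=3^k\}.\qquad\square$$

**Corollary 3.7.** *Let $X$ and $F$ be as constructed in Theorem 3.5 or Theorem 3.6. Suppose that $x_0\in\operatorname{int}K$ and $\operatorname{int}K^*\ne\emptyset$. Then $f(x,y)=\langle F(x-x_0),y-x\rangle$ is pseudomonotone and strictly feasible, and $x_0$ is the unique solution of the untilted problem. Nevertheless, $\mathcal R(f)$ is meagre in a neighbourhood of $0$. If $F=a\nabla\Phi$ comes from Theorem 3.5 with $p>3$, the same holds for $a(x-x_0)(\Phi(y-x_0)-\Phi(x-x_0))$.*

*Proof.* Taking $y=x_0$ in (1.1) gives
$$\langle F(x-x_0),x-x_0\rangle\le\|\xi\|\,\|x-x_0\|.$$
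By strict coercivity, $x=x_0$ when $\xi=0$, and $x\in\operatorname{int}K$ when $\xi$ is small. In the latter case $\xi=F(x-x_0)$, which lies in a meagre set.

In both constructions every ray contains values $F(w)$ with $w$ arbitrarily small. This follows from (3.9) in the first case, and from the formula for $F$ on the spheres of radius $3^k$ in the second. Choosing a ray in $\operatorname{int}K^*$ gives a strictly feasible point $x_0+w$.

The last bifunction is pseudomonotone, dominates $f$, and has the same solutions as $f$ for every tilt. □

**Remark 3.8.** For the class $(f_1)$–$(f_2)$, Theorem 3.2 adds generic solvability and norm compactness to the characterizations of strict feasibility in [10, 16], with no stability hypothesis. The bifunctions $\langle F(x-x_0),y-x\rangle$ of Corollary 3.7 satisfy the first three assumptions of [16, Theorem 3.2]. They show that, when the fourth is weakened to pseudomonotonicity, the perturbed problems used in that proof can be unsolvable for a generic small tilt.

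The results above do not decide the potential case at $p=3$. For general monotone $m$, they do not decide $\ell_p$ with $3/2\le p\le2$ or $L_p$ with $1<p\le2$.
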